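\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\nf}{\mathfrak{n}}
\newcommand{\zf}{\mathfrak{z}}
\newcommand{\rf}{\mathfrak{r}}
\newcommand{\lf}{\mathfrak{l}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}

\title{Horizon-Free Normalized Maximum Likelihood with Luckiness\\ for Multivariate Normal Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized maximum likelihood with luckiness (LNML) provides a minimax code for models whose ordinary minimax regret is infinite.
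For the multivariate normal distributions with unknown mean and covariance, Miyaguchi computed it under a conjugate luckiness, and found that its predictions do not depend on the horizon.
We extend his closed forms to a family of luckiness functions with one shape parameter per dimension.
We then prove that this family is the largest one with that property.
In every dimension, and with no smoothness or convexity assumption, a positive luckiness admits a single code that is minimax at infinitely many horizons if and only if it belongs to the family.
\end{abstract}

\section{Introduction}

The normalized maximum likelihood (NML) minimizes the worst-case regret of a code, but it does not exist for the normal distributions.
Weighting the parameters by a luckiness function repairs this.
Miyaguchi \cite{miyaguchi} evaluated the resulting LNML for the $m$-dimensional normal distributions under a luckiness of normal--Wishart form.
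His LNMLs are the marginals of one stochastic process, so data can be encoded optimally without knowing their number in advance.

We find all positive luckiness functions for which this happens, and we give their LNMLs and capacities in closed form.
They have $m$ shape parameters, attached to an arbitrary ordered system of linear coordinates, and the luckiness of \cite{miyaguchi} is the case of equal shapes.
The closed forms (Theorem~\ref{thm:closed}) follow from a classical integral.
The main contribution is the proof that no other luckiness works (Theorem~\ref{thm:main}).

Section~2 recalls NML and its dependence on the horizon, and Section~3 poses the problem for LNML.
Section~4 contains the theorems and their proofs.
Section~5 comments on the hyperparameters and on what is left open.

\section{Normalized Maximum Likelihood (NML)}

Let $f(x^n;\theta)$, $\theta\in\Theta$, be the densities of $n$ i.i.d.\ observations $x^n=(x_1,\dots,x_n)$.
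The NML is the density proportional to $\sup_\theta f(x^n;\theta)$.
When it exists, it is the unique density $p$ minimizing $\sup_{\theta,x^n}\log\{f(x^n;\theta)/p(x^n)\}$ \cite{shtarkov}.
Its normalizing constant is called the capacity.
For the normal distributions the capacity is infinite, and exact formulae require a restriction such as that of \cite{hirai} on the range of the data.

A second difficulty is that the NML for $n$ observations is usually not a marginal of the NML for $n+1$ observations.
For the conditional NML, Hedayati and Bartlett \cite{hedayati} related independence of the horizon to exchangeability and to Bayesian prediction with the Jeffreys prior.
Bartlett et al.\ \cite{bartlett} showed that, among one-dimensional exponential families, it holds only for the Gaussian location, gamma and Tweedie $3/2$ families.
Harremo\"es \cite{harremoes} recast the condition in any dimension as the exactness of a saddlepoint approximation, and noted that classification beyond dimension one leads to difficult partial differential equations.
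These works vary the model and use no luckiness.

\section{NML with Luckiness (LNML)}

A luckiness is a function $w:\Theta\to(0,\infty)$.
The LNML \cite{grunwald} and its capacity are
\begin{align*}
 \bar p_n(x^n)=\frac{\sup_\theta f(x^n;\theta)w(\theta)}{C_n},
 \qquad
 C_n=\int\sup_\theta f(x^n;\theta)w(\theta)\,dx^n .
\end{align*}
If $C_n<\infty$, then $\bar p_n$ is the unique minimizer of $\sup_{\theta,x^n}\log\{f(x^n;\theta)w(\theta)/p(x^n)\}$.
We always take $w$ to be upper semicontinuous.
This loses nothing for a continuous likelihood, because passing to the upper semicontinuous envelope does not change the suprema.

We call $w$ \emph{horizon-free} if there are an infinite set $\Nc$ of positive integers and a single stochastic process $x_1,x_2,\dots$ such that, for every $n\in\Nc$, $C_n$ is finite and $\bar p_n$ is the density of $x^n$.
In other words, one code is exactly minimax at infinitely many horizons.

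The luckiness of \cite{miyaguchi} is horizon-free.
The closest results in the converse direction concern the matching of penalized estimates with posterior means.
Okudo and Yano \cite{okudo} gave conditions for asymptotic matching, which in natural parameters pair $w$ with $w$ times the Jeffreys prior.
For the location model with known covariance, Liu \cite[Appendix F]{liu} used Liouville's theorem to show that exact matching along accumulating noise levels forces a Gaussian prior.
With unknown covariance the parameter space carries many bounded harmonic functions, and, as we shall see, there are solutions other than those of \cite{miyaguchi}.

\section{LNML for Multivariate Normal Distributions}

From now on $f(x^n;\mu,\Sigma)$ is the density of $n$ observations from the normal distribution with mean $\mu\in\RR^m$ and covariance $\Sigma\in\Pc$, where $\Pc$ is the cone of positive definite $m\times m$ matrices.
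We write $K=\Sigma^{-1}$ and denote the Jeffreys measure by
\[
 dJ=|K|^{-m/2}\,d\mu\,dK .
\]
Up to a factor, it is the only Radon measure invariant under affine transformations of the data.
Let $\Sigma_{[k]}$ be the leading $k\times k$ block of $\Sigma$, and let $d_k(\Sigma)=|\Sigma_{[k]}|/|\Sigma_{[k-1]}|$, with $|\Sigma_{[0]}|=1$.
This is the variance of the $k$th coordinate given the preceding ones.

\subsection{Closed forms}

We begin with the luckiness
\begin{align}
 w(\mu,\Sigma)=\prod_{k=1}^m\{2\pi d_k(\Sigma)\}^{-\nu_k/2}\,
 \exp\Big[-\frac12\tr\big\{\Sigma^{-1}\big(\Psi+\kappa(\mu-\mu_0)(\mu-\mu_0)^\top\big)\big\}\Big],
 \label{eq:w}
\end{align}
where $\mu_0\in\RR^m$ and
\begin{align}
 \kappa>0,\qquad \Psi\in\Pc,\qquad \alpha_k:=\nu_k-m+k>0\quad(1\le k\le m).
 \label{eq:range}
\end{align}

\begin{theorem}[Luckiness with $m$ shape parameters]\label{thm:closed}
Let $w$ be given by \eqref{eq:w} and \eqref{eq:range}. For every $n\ge1$ the capacity is
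\[
 C_n=\Big(1+\frac n\kappa\Big)^{\frac m2}\prod_{k=1}^m
 \Big(\frac{n+\nu_k}{2e}\Big)^{\frac{n+\nu_k}2}
 \frac{\Gamma(\frac{\alpha_k}2)}{\{\pi d_k(\Psi)\}^{\nu_k/2}\,\Gamma(\frac{n+\alpha_k}2)},
\]
and the LNML is
\[
 \bar p_n(x^n)=\pi^{-\frac{mn}2}\Big(1+\frac n\kappa\Big)^{-\frac m2}
 \prod_{k=1}^m\frac{\Gamma(\frac{n+\alpha_k}2)}{\Gamma(\frac{\alpha_k}2)}
 \frac{d_k(\Psi)^{\nu_k/2}}{d_k(\Psi_n)^{(n+\nu_k)/2}}
 =\frac{\int f(x^n;\cdot)\,w\,dJ}{\int w\,dJ},
\]
where $\mu_n=(\kappa\mu_0+\sum_ix_i)/(\kappa+n)$ and
$\Psi_n=\Psi+\sum_ix_ix_i^\top+\kappa\mu_0\mu_0^\top-(\kappa+n)\mu_n\mu_n^\top$.
\end{theorem}

\begin{proof}
Completing the square shows that $fw$ is the function \eqref{eq:w} with hyperparameters $(n+\nu_k,\kappa+n,\mu_n,\Psi_n)$.
Write $K=UU^\top$ with $U$ upper triangular with positive diagonal, and let $u_k\in\RR^k$ consist of the first $k$ entries of its $k$th column. Then
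\[
 d_k(\Sigma)=u_{kk}^{-2},\qquad \tr(K\Psi)=\sum_ku_k^\top\Psi_{[k]}u_k,\qquad dK=2^m\prod_ku_{kk}^k\,dU .
\]
For fixed $u_{kk}$, the minimum of $u_k^\top\Psi_{[k]}u_k$ is $u_{kk}^2d_k(\Psi)$.
Maximizing over $\mu$ and then over each column gives
\begin{align}
 \max_{\mu,\Sigma}fw=\prod_k\Big(\frac{n+\nu_k}{2\pi e\,d_k(\Psi_n)}\Big)^{\frac{n+\nu_k}2}.
 \label{eq:max}
\end{align}
Integrating in the same order gives
\begin{align}
 \int w\,dJ=\Big(\frac{2\pi}\kappa\Big)^{\frac m2}\prod_k\frac2{(2\pi)^{\nu_k/2}}
 \int_{\RR^{k-1}\times(0,\infty)}u_{kk}^{\alpha_k-1}e^{-u_k^\top\Psi_{[k]}u_k/2}\,du_k .
 \label{eq:int}
\end{align}
The $k$th integral equals $\frac12(2\pi)^{(k-1)/2}|\Psi_{[k-1]}|^{-1/2}\{2/d_k(\Psi)\}^{\alpha_k/2}\Gamma(\alpha_k/2)$.
Since $\prod_k|\Psi_{[k-1]}|=\prod_kd_k(\Psi)^{m-k}$, we obtain
\[
 \int w\,dJ=c_m\,\kappa^{-m/2}\prod_k\{\pi d_k(\Psi)\}^{-\nu_k/2}\,\Gamma(\alpha_k/2),
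\]
where $c_m$ depends only on $m$.
Applying this also to $fw$ shows that the two expressions claimed for $\bar p_n$ agree.
They define a probability density proportional to \eqref{eq:max}, which is therefore the LNML.
Dividing \eqref{eq:max} by it gives $C_n$.
\end{proof}

Both theorems of \cite{miyaguchi} are recovered by taking $\nu_k=\nu$, $\Psi=\nu\Sigma_0$ and $\kappa=\rho^2\nu$.
The integral \eqref{eq:int} is Gindikin's gamma integral \cite[Ch.~VII]{faraut}, which also underlies the Riesz distributions \cite{hassairi} and the enriched conjugate priors \cite{consonni}.
The predictive distributions are akin to the $t$-Riesz distributions of \cite{diaz}.

\begin{corollary}[Sequential decomposition]
The LNMLs of Theorem~\ref{thm:closed} are the marginals of an exchangeable process.
For $n\ge0$, let $\Psi_n=RR^\top$ be the lower triangular Cholesky factorization, where $\Psi_0=\Psi$, and put
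\[
 z=\Big(\frac{\kappa+n}{\kappa+n+1}\Big)^{1/2}R^{-1}(x_{n+1}-\mu_n),\qquad
 \tau_k=\frac{z_k}{(1+z_1^2+\dots+z_{k-1}^2)^{1/2}} .
\]
Given $x^n$, the variables $\sqrt{n+\alpha_k}\,\tau_k$ are independent and $t$-distributed with $n+\alpha_k$ degrees of freedom.
\end{corollary}

\begin{proof}
The first claim follows from the mixture formula.
From $\Psi_{n+1}=R(I_m+zz^\top)R^\top$ we get $d_k(\Psi_{n+1})=d_k(\Psi_n)(1+\tau_k^2)$, and $dz=\prod_k(1+\tau_k^2)^{(m-k)/2}d\tau$.
Hence $\tau$ has density proportional to $\prod_k(1+\tau_k^2)^{-(n+\alpha_k+1)/2}$.
\end{proof}

The coordinates in \eqref{eq:w} can be chosen freely.
We call
\[
 (\mu,\Sigma)\mapsto c\,w(G\mu,G\Sigma G^\top)
\]
a \emph{flag luckiness} if $c>0$, $G$ is invertible, and $w$ satisfies \eqref{eq:w} and \eqref{eq:range}.
By the substitution $x_i\mapsto Gx_i$, its capacity is $cC_n$ and its LNML is $|\det G|^n\,\bar p_n(Gx_1,\dots,Gx_n)$.

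\subsection{All horizon-free luckiness functions}

\begin{theorem}[Characterization]\label{thm:main}
Let $m\ge1$ and let $w:\RR^m\times\Pc\to(0,\infty)$ be upper semicontinuous. The following are equivalent.
\begin{enumerate}
\item[(i)] $w$ is horizon-free.
\item[(ii)] $w$ is a flag luckiness.
\item[(iii)] $\int w\,dJ<\infty$ and, for every $n\ge1$, the LNML exists and is the Bayes mixture under the prior proportional to $w\,dJ$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:closed} and the invariance of $J$ give (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is clear.
We prove (i)$\Rightarrow$(ii) through five lemmas, in which $w$ is horizon-free and $\phi=-\log w$.
The first two establish regularity, the third determines the dependence on the mean, and the last two determine the dependence on the covariance.

We use the natural parameter $\theta=(h,K)\in\Theta=\RR^m\times\Pc$, where $h=K\mu$.
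One observation has density $\exp\{\langle\theta,T(x)\rangle-A(\theta)\}$, with
\[
 T(x)=(x,-\tfrac12xx^\top),\qquad A=q-\tfrac12\log|K|+\tfrac m2\log2\pi,\qquad q=\tfrac12\mu^\top K\mu .
\]
Symmetric matrices carry the trace inner product, and $\nabla$ is the ordinary gradient in these linear coordinates.
For a function $u$ put
\[
 B_u(\theta,\theta_0)=u(\theta)-u(\theta_0)-\langle\nabla u(\theta_0),\theta-\theta_0\rangle,
 \qquad Lu=\tr\{(\nabla^2A)^{-1}\nabla^2u\}.
\]
The function $B_A(\cdot,\theta_0)$ is strictly convex and has compact sublevel sets in $\Theta$.
The operator $L$ is elliptic and annihilates affine functions.
With $|v|_K^2=v^\top Kv$, the Fisher norm of a tangent vector $\zeta$ is given by
\[
 \|\zeta\|^2=\nabla^2A[\zeta,\zeta]=|d\mu|_K^2+\tfrac12\tr\{(K^{-1}dK)^2\}.
\]
The affine transformations $g$ of the data act transitively and \emph{linearly} on $\Theta$, and they preserve $B_A$, $J$, $L$ and $\|\cdot\|$.
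We fix a closed Euclidean ball $D\subset\Theta$ of radius $\rho_0$ about $o=(0,I_m)$.

The integral $\Ic$ in the next lemma is a weighted form of the one in \cite[Lemma 3]{bartlett}. The idea of expanding it by Laplace's method also comes from that paper.

\begin{lemma}[Mean value property]\label{lem:mean}
The function $\phi$ is real analytic, $\int w\,dJ<\infty$, and
\[
 V(r)=\int_{B_A(\theta,\theta_0)\le r}e^{-B_\phi(\theta,\theta_0)}\,dJ(\theta)
\]
does not depend on $\theta_0$. Hence, for real $n>0$, neither does
\[
 \Ic(n)=\int e^{-nB_A(\theta,\theta_0)-B_\phi(\theta,\theta_0)}\,dJ(\theta)=n\int_0^\infty e^{-nr}V(r)\,dr .
\]
Moreover, $\Ic(n)$ is finite for large $n$.
\end{lemma}

\begin{proof}
\emph{Step 1: the process is a mixture.}
The density $\bar p_n$ depends only on $\eta=\frac1n\sum_iT(x_i)$.
So the process is exchangeable, and for all $v\in\RR^m$ and all $n$ the law of $(v^\top x_1,\dots,v^\top x_n)$ is invariant under the orthogonal maps fixing $(1,\dots,1)$.
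By Smith's theorem \cite{smith}, an infinite real sequence with this invariance is a mixture of i.i.d.\ normal sequences, possibly of zero variance.
Thus, almost surely, the de Finetti directing measure has normal projections in all rational directions, and so it is normal.
It is nondegenerate, because $m+1$ observations with a joint density almost surely lie in no hyperplane.
Hence $\bar p_n=\int f(\cdot\,;\theta)\,dQ(\theta)$ almost everywhere for $n\in\Nc$, with one probability measure $Q$ on $\Theta$.

\emph{Step 2: analyticity.}
We may assume that $n_0=\min\Nc$ exceeds $m$.
For $n\in\Nc$ the statistic $\eta$ then has a positive density on the open convex set $\Tc=\nabla A(\Theta)$.
Put $\Phi_n(\eta)=\sup_\theta\{\langle\theta,\eta\rangle-A(\theta)-\phi(\theta)/n\}$. Then
\begin{align}
 e^{n\Phi_n(\eta)}=C_n\int e^{n\langle\theta,\eta\rangle-nA(\theta)}\,dQ(\theta)<\infty
 \label{eq:mix}
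\end{align}
almost everywhere on $\Tc$, and therefore everywhere on $\Tc$, since both sides are convex.
So $\Phi_n$ is analytic, $\nabla\Phi_n$ is the posterior mean of $\theta$, and $\nabla^2\Phi_n$ is $n$ times its posterior covariance.

Let $A^*$ be the convex conjugate of $A$. For $\eta=\nabla A(\theta')$,
\[
 A^*(\eta)-\frac{\phi(\theta')}n\le\Phi_n(\eta)\le\frac{n_0}n\Phi_{n_0}(\eta)+\Big(1-\frac{n_0}n\Big)A^*(\eta).
\]
Thus $\Phi_n\to A^*$ pointwise, and locally uniformly by convexity.
For any $\theta_0\in\Theta$, the function $A^*-\langle\theta_0,\cdot\rangle$ has a strict minimum in $\Tc$.
So $\Phi_n-\langle\theta_0,\cdot\rangle$ has a minimum in $\Tc$ for large $n$, that is,
\begin{align}
 \theta_0\in\nabla\Phi_n(\Tc)\quad\text{for all large }n\in\Nc .
 \label{eq:onto}
\end{align}
In particular $Q$ is not carried by an affine hyperplane.
Hence $\nabla^2\Phi_n>0$, and $\nabla\Phi_n$ is an analytic diffeomorphism onto an open set.

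For $\eta=\nabla A(\theta')$ define
\[
 w_n(\theta')=\sup_\theta e^{-nB_A(\theta,\theta')}w(\theta)=e^{n\Phi_n(\eta)-nA^*(\eta)} .
\]
The function under the supremum is upper semicontinuous and is at most $w_{n_0}(\theta')e^{-(n-n_0)B_A(\theta,\theta')}$.
It follows that the supremum is attained for $n>n_0$, and that $w_n\downarrow w$ pointwise.
A maximizer is a subgradient of $\Phi_n$ at $\eta$, so it equals $\nabla\Phi_n(\eta)$. Therefore
\[
 \phi(\theta)=n\{\langle\theta,\eta\rangle-A(\theta)-\Phi_n(\eta)\}\quad\text{at }\theta=\nabla\Phi_n(\eta),
\]
and \eqref{eq:onto} shows that $\phi$ is analytic on $\Theta$.

\emph{Step 3: the prior.}
Let $\hat\theta$ be the maximum likelihood estimate, so that $\bar p_n=f(x^n;\hat\theta)w_n(\hat\theta)/C_n$.
The image of $f(x^n;\hat\theta)\,dx^n$ under $\hat\theta$ is an invariant measure.
It is finite on compact sets because $w_n\ge w$, so it is a multiple of $J$.
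Hence $\hat\theta$ has law $w_n\,dJ/\int w_n\,dJ$, and $\int w\,dJ<\infty$.
This law converges to $w\,dJ/\int w\,dJ$ by dominated convergence, and to $Q$ by the law of large numbers.
So $dQ=w\,dJ/\int w\,dJ$.

\emph{Step 4: independence of $\theta_0$.}
Display the dependence on $\theta_0$ for the moment.
If $\theta_0=\nabla\Phi_n(\eta)$, then $\theta_0$ is the maximizer, and so $n\eta=n\nabla A(\theta_0)+\nabla\phi(\theta_0)$.
By \eqref{eq:mix} and \eqref{eq:onto}, $\Ic(n,\theta_0)=C_n^{-1}\int w\,dJ$ for all large $n\in\Nc$.

For a unit vector $\omega$, the function $z=B_A(\theta_0+\rho\omega,\theta_0)^{1/2}$ is analytic in $(\rho,\omega)$ up to and including $\rho=0$.
It has positive derivative in $\rho$ and increases from $0$ to $\infty$.
Its inverse $\rho(z,\omega)$ is therefore analytic, and polar coordinates show that $V(z^2,\theta_0)$ is analytic in $z\in[0,\infty)$.
If $V(z^2,\theta_0)-V(z^2,\theta_1)$ were not identically zero, it would have a leading term $cz^j$ at $0$ with $c\ne0$.
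Watson's lemma would give $\Ic(n,\theta_0)-\Ic(n,\theta_1)\sim c\,\Gamma(1+j/2)n^{-j/2}$.
This is impossible, since the difference vanishes for large $n\in\Nc$.
\end{proof}

The function $V$ is unchanged when $\phi$ is replaced by $\phi\circ g$ plus an affine function.
We use this to turn a local estimate into a global one.

\begin{lemma}[Bounded Hessian]\label{lem:hess}
The function $L\phi$ is constant, and there is $\Lambda_0<\infty$ such that $|\nabla^2\phi[\zeta,\zeta']|\le\Lambda_0\|\zeta\|\|\zeta'\|$ on $\Theta$.
\end{lemma}

\begin{proof}
Let $\Ic_0(n)=\int e^{-nB_A(\theta,\theta_0)}dJ(\theta)$.
It is independent of $\theta_0$ by invariance, and finite for $n>m$ by \eqref{eq:int}.
The ratio $\Ic/\Ic_0$ is the expectation of $e^{-B_\phi}$ under the law proportional to $e^{-nB_A}dJ$.
With $\xi=\theta-\theta_0$,
\[
 e^{-B_\phi}=1-\tfrac12\nabla^2\phi[\xi^2]-\tfrac16\nabla^3\phi[\xi^3]-\tfrac1{24}\nabla^4\phi[\xi^4]+\tfrac18(\nabla^2\phi[\xi^2])^2+O(|\xi|^5).
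\]
By Laplace's method, the second moments of $\xi$ are $(n\nabla^2A)^{-1}$ plus a term of order $n^{-2}$, the third moments are of order $n^{-2}$, and the fourth moments are Gaussian to leading order.
The region away from $\theta_0$ contributes an exponentially small amount, as $\Ic$ is finite for some $n$. Thus
\[
 \frac{\Ic(n)}{\Ic_0(n)}=1-\frac{L\phi}{2n}
 +\frac1{n^2}\Big\{\frac{\tr[\{(\nabla^2A)^{-1}\nabla^2\phi\}^2]}4+\frac{(L\phi)^2-L^2\phi}8+\ell(\nabla^2\phi,\nabla^3\phi)\Big\}+o(n^{-2}).
\]
Here $\ell$ is a linear form whose coefficients are smooth in $\theta_0$ and do not depend on $\phi$.
It includes the difference between $L^2\phi$ and the double trace of $\nabla^4\phi$.
Both coefficients of the expansion are constants determined by $V$.
So $L\phi$ is constant, $L^2\phi=0$, and in Euclidean norms
\begin{align}
 |\nabla^2\phi|^2\le c\,(1+|\nabla^2\phi|+|\nabla^3\phi|)\quad\text{on }D.
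 \label{eq:quad}
\end{align}
In this proof $c$ denotes constants depending only on $m$, $D$ and $V$.

Let $N=\max_{\theta\in D}\operatorname{dist}(\theta,\partial D)\,|\nabla^2\phi(\theta)|$.
If $N>0$, it is attained at a point $\theta_1$ at distance $\delta>0$ from $\partial D$.
On the ball of radius $\delta/2$ about $\theta_1$ we have $|\nabla^2\phi|\le2N/\delta$, and so $|B_\phi(\cdot,\theta_1)|\le N\delta$.
Since $LB_\phi(\cdot,\theta_1)=L\phi$ is constant, the interior Schauder estimates \cite[Ch.~6]{gt} give
$\delta^3|\nabla^3\phi(\theta_1)|\le c(N\delta+\delta^2)$.
Multiplying \eqref{eq:quad} at $\theta_1$ by $\delta^2$ yields $N^2\le c(1+N)$.
Hence $|\nabla^2\phi(o)|\le c$.
The same bound holds for every $\phi\circ g$, and the action is linear, isometric and transitive.
\end{proof}

\begin{lemma}[Dependence on the mean]\label{lem:mu}
There are $\kappa\in\RR$, $b\in\RR^m$ and an analytic function $\chi$ on $\Pc$ such that $\phi=\kappa q+b^\top h+\chi(K)$.
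Moreover, $L\chi$ is constant.
\end{lemma}

\begin{proof}
The last claim follows from the first, because $Lq=m$.
Steps 1 and 2 use only smoothness and the conclusion of Lemma~\ref{lem:hess}.

\emph{Step 1: a limit at large precision.}
Regard $y=\nabla_h\phi$ as a function of $(\mu,K)$.
The vector $(dh,dK)=(z,0)$ has Fisher norm $|z|_{K^{-1}}$, so Lemma~\ref{lem:hess} gives $|dy[\zeta]|_K\le\Lambda_0\|\zeta\|$.
In particular $|\partial_\lambda y(\mu,\lambda K)|_K\le\Lambda_0\sqrt{m/2}\,\lambda^{-3/2}$, and $y(\mu,\lambda K)$ has a limit as $\lambda\to\infty$.
The segment from $\lambda K$ to $\lambda K'$ has Fisher length independent of $\lambda$, so $y(\mu,\lambda K)-y(\mu,\lambda K')=O(\lambda^{-1/2})$.
The limit is therefore a function $y_\infty(\mu)$ of $\mu$ alone.
Integrating the bound on $dy$ along the ray, and along a segment in $\mu$, we find for all $K$ that
\begin{align}
 |y(\mu,K)-y_\infty(\mu)|_K\le\Lambda_0\sqrt{2m},\qquad
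 |y_\infty(\mu+v)-y_\infty(\mu)|_K\le\Lambda_0|v|_K .
 \label{eq:yinf}
\end{align}

\emph{Step 2: it suffices that $y_\infty(\mu)=\kappa\mu+b$.}
Assume this. Let $\partial_v$ be the derivative in $\mu$ in the direction $v$ at fixed $K$, and put
\[
 u_v=\partial_v(\phi-\kappa q-b^\top h)=v^\top K(y-y_\infty),\qquad r_v=|v|_K .
\]
By translation invariance, $\partial_v$ commutes with $L$.
Also $\partial_v(\kappa q+b^\top h)=\kappa v^\top h+v^\top Kb$ is linear in $\theta$.
Hence $Lu_v=0$.
By \eqref{eq:yinf} and $u_{-v}=-u_v$, the number $\Lambda=\sup_{\theta,\,v\ne0}u_v/r_v$ is finite and nonnegative.

A direct computation gives $Lr_v=-r_v/2$.
So there is $\epsilon>0$ with $L\{r_v-\epsilon(\rho_0^2-|\theta-o|^2)\}\le0$ on $D$ for all unit vectors $v$.
By the maximum principle, $Lu=0$ and $u\le\Lambda r_v$ on $D$ imply $u(o)\le(1-\epsilon\rho_0^2)\Lambda r_v(o)$.
By scaling, this holds for all $v\neq0$.
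It applies to each $u_v\circ g$, because $r_v\circ g=r_{v'}$ for some $v'$.
Thus $\Lambda\le(1-\epsilon\rho_0^2)\Lambda$, so $\Lambda=0$ and all $u_v$ vanish, as required.

\emph{Step 3: the case $m\ge2$.}
In the second bound of \eqref{eq:yinf}, let $K$ tend to the orthogonal projection onto $v^\perp$.
This shows that $y_\infty(\mu+v)-y_\infty(\mu)$ is a multiple of $v$.
The three multipliers along the sides of a nondegenerate triangle agree, by linear independence.
Any two segments are linked by a chain of such triangles, so $y_\infty(\mu)=\kappa\mu+b$.

\emph{Step 4: the case $m=1$.}
The function $\partial_\mu y=K^{-1}\partial_\mu^2\phi$ is bounded.
Let $\kappa$ be its supremum or its infimum, approached along points $g_jo$.
The functions $B_{\phi\circ g_j}(\cdot,o)$ are locally uniformly bounded by Lemma~\ref{lem:hess}, and they solve the same elliptic equation.
So a subsequence converges in $C^\infty_{\rm loc}$ to a function $\tilde\phi$.
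This limit has the same $V$ and satisfies the conclusion of Lemma~\ref{lem:hess}.

The function $\kappa K-\partial_\mu^2\tilde\phi$ is annihilated by $L$, does not change sign, and vanishes at $o$.
By the strong maximum principle it is zero.
Steps 1 and 2 then give $\tilde\phi=\kappa q+bh+\tilde\chi(K)$, where $L\tilde\chi=2K^2\tilde\chi''$ is a constant $\nu$.
So $\tilde\phi=\kappa q-\frac\nu2\log K$ up to an affine function, and for large $n$
\[
 \Ic(n)=\Big(\frac{2\pi}{n+\kappa}\Big)^{1/2}\Big(\frac{2e}{n+\nu}\Big)^{\frac{n+\nu}2}\Gamma\Big(\frac{n+\nu}2\Big).
\]
Consequently
\[
 (\log\Ic)''(n)=\frac1{2(n+\kappa)^2}-\frac1{2(n+\nu)}+\sum_{j\ge0}\frac1{(n+\nu+2j)^2}.
\]
The only pole of this meromorphic function with nonzero residue is $-\nu$.
Thus $\Ic$ determines $\nu$, and then $\kappa$.
So the supremum and the infimum of $\partial_\mu y$ coincide, and $y_\infty(\mu)=\kappa\mu+b$.
\end{proof}

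The next lemma is the central step.
Two extra observations multiply the likelihood by a factor $|K|$, which is a polynomial and hence acts on Laplace transforms as a differential operator, as in Cayley's identity \cite[Ch.~VII]{faraut}.
This will force the logarithm of a rational function of the sample size to be rational.

\begin{lemma}[Constant spectrum]\label{lem:spec}
There is a symmetric matrix $S$ such that the eigenvalues of $K\{S-\nabla\chi(K)\}$ do not depend on $K\in\Pc$.
\end{lemma}

\begin{proof}
\emph{Step 1: a Laplace transform.}
Put $\chi_a=\chi-a\log|K|$, where $a$ always lies in a half-line $(a_0,\infty)$ with $a_0$ large.
Lemma~\ref{lem:hess} at $\mu=0$ gives
\begin{align}
 (a-\Lambda_0)\tr\{(K^{-1}X)^2\}\le\nabla^2\chi_a(K)[X,X]\le(a+\Lambda_0)\tr\{(K^{-1}X)^2\}.
 \label{eq:two}
\end{align}
The same computation shows that $\chi-\Lambda_0\log|K|$ is convex.
So $\chi_a$ is strictly convex and tends to $\infty$ at $\partial\Pc$.
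Let $F_a(t)=\sup_K\{-\tr(tK)-\chi_a(K)\}$.
By Legendre duality \cite[Theorem 26.5]{rock}, the map
\[
 K\mapsto t_a(K)=aK^{-1}-\nabla\chi(K)
\]
is a diffeomorphism of $\Pc$ onto the interior $\Omega_a$ of the convex set $\{F_a<\infty\}$.
Its inverse $K_a(t)$ is analytic in $(a,t)$, and
\begin{align}
 \nabla F_a(t)=-K_a(t),\qquad \partial_aF_a(t)=\log|K_a(t)|.
 \label{eq:env}
\end{align}

The set $\Omega=\Omega_a$ does not depend on $a$. Indeed, let $a<a'$.
If $t\in\Omega_a$, then $F_a(t-\epsilon I_m)<\infty$ for some $\epsilon>0$, and $(a'-a)\log|K|-\epsilon\tr K$ is bounded above, so $F_{a'}(t)<\infty$.
Conversely, $t_{a'}(K)\ge t_a(K)$ and $F_a$ is decreasing in the matrix order, so $F_a$ is finite on $\Omega_{a'}$.

Since $B_q(\theta,\theta')=\frac12|\mu-\mu'|_K^2$, we can integrate $\mu$ out of $\Ic(2a)$. The result is
\begin{align}
 \int_\Pc e^{-\tr(tK)-\chi(K)}|K|^{a-\frac{m+1}2}\,dK=c(a)e^{F_a(t)}\qquad(t\in\Omega),
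 \label{eq:lap}
\end{align}
where $c(a)=\Ic(2a)\{(2a+\kappa)/(2\pi)\}^{m/2}$.

\emph{Step 2: rationality.}
Let $\mathcal D$ be the differential operator in $t$, with constant coefficients, such that $\mathcal De^{-\tr(tK)}=|K|e^{-\tr(tK)}$.
Applying it to \eqref{eq:lap} gives
\begin{align}
 \rho_a(t):=e^{-F_a(t)}\mathcal De^{F_a(t)}=\frac{c(a+1)}{c(a)}\,e^{F_{a+1}(t)-F_a(t)} .
 \label{eq:rho}
\end{align}
The left side is a fixed polynomial in $K_a(t)$ and its derivatives in $t$.

Fix $K$, and write $t_a=t_a(K)$ and $K^+(a)=K_{a+1}(t_a)$.
All derivatives of the map $t_a(\cdot)$ at $K$ are affine in $a$.
So all derivatives of its inverse at the point $t_a$ are rational in $a$, and so are $\rho_a(t_a)$ and $(\nabla\rho_a)(t_a)$.
By \eqref{eq:env} and \eqref{eq:rho}, $K^+(a)=K-(\nabla\log\rho_a)(t_a)$ is rational as well.
Now differentiate the logarithm of \eqref{eq:rho} along $t=t_a$:
\[
 \frac d{da}\log\rho_a(t_a)+\tr\{K^{-1}K^+(a)\}-m=\frac d{da}\log\frac{c(a+1)}{c(a)}+\log\beta_K(a),
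 \qquad\beta_K(a)=\frac{|K^+(a)|}{|K|}.
\]
The left side is rational in $a$, and the first term on the right does not involve $K$.
So for any $K,K'$, both $\beta_K/\beta_{K'}$ and its logarithm are rational.
The derivative of a rational function has no residues.
Hence $\beta_K/\beta_{K'}$ has no zeros or poles in $\mathbb C$, and is constant.

The matrix $K^+$ solves $(a+1)(K^+)^{-1}-\nabla\chi(K^+)=aK^{-1}-\nabla\chi(K)$.
The implicit function theorem in $1/a$ gives $K^+=(1+1/a)K+O(a^{-2})$.
Thus the constant is $1$, and there is a single function $\beta$ with
\begin{align}
 |K_{a+1}(t)|=\beta(a)\,|K_a(t)|\quad(t\in\Omega),\qquad\beta(a)=1+m/a+O(a^{-2}).
 \label{eq:beta}
\end{align}

\emph{Step 3: linearity in $a$.}
By \eqref{eq:env} and \eqref{eq:beta}, $\partial_a(F_{a+1}-F_a)$ does not depend on $t$.
So $R(t)=K_{a+1}(t)-K_a(t)$ does not depend on $a$.
Along a progression $a=a_1,a_1+1,\dots$ we can therefore write $K_a(t)=aR(t)+W(t)$.
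By \eqref{eq:beta} the polynomial $|aR+W|$ has degree $m$, so $R$ is invertible.

By \eqref{eq:two}, the operator $-dK_a=\{\nabla^2\chi_a(K_a)\}^{-1}$ lies between the operators $X\mapsto K_aXK_a/(a\pm\Lambda_0)$.
Dividing by $a$ and letting $a\to\infty$ gives $-dR[X]=RXR$, that is, $d(R^{-1})[X]=X$.
Hence $R(t)^{-1}=t+S$ for a constant symmetric matrix $S$.

The monic polynomials $p_t(a)=|aI_m+WR^{-1}|$ satisfy $p_t(a+1)=\beta(a)p_t(a)$ along the progression.
The ratio of any two of them is therefore constant, and so they are equal.
Finally, $K=K_{a_1}(t)$ ranges over all of $\Pc$, and
\[
 K\{S-\nabla\chi(K)\}=K(t+S)-a_1I_m=WR^{-1}.\qedhere
\]
\end{proof}

Put $\psi(K)=\tr(SK)-\chi(K)$ and $Y(K)=K\nabla\psi(K)$.
Then $\psi$ is analytic, $L\psi$ is constant, and $Y$ has constant eigenvalues.
The last lemma uses only these three facts.

\begin{lemma}[Triangularization]\label{lem:flag}
There are an invertible matrix $G$ and reals $\nu_1,\dots,\nu_m$ such that
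$\psi(K)=\mathrm{const}-\frac12\sum_k\nu_k\log d_k(G\Sigma G^\top)$.
\end{lemma}

\begin{proof}
Replacing $\psi(K)$ by $\psi(G^\top KG)$ preserves the hypotheses and conjugates $Y$ by $G^\top$.
Each $Y(K)$ is diagonalizable over $\RR$.
So the space of real $m\times m$ matrices is the direct sum of the kernel $\zf$ and the range $\rf$ of $\ad_Y=[Y,\cdot\,]$.
These two spaces are orthogonal for the nondegenerate form $\tr(ZW)$, to which $\perp$ will refer.
Let $\Lc$ be the image of the differential $dY$ at $K$.

\emph{Step 1: at every point,}
\begin{align}
 \Lc\subset\rf,\qquad\Lc^\perp=\Lc\oplus\zf,\qquad[Y,\Lc]\subset\Lc .
 \label{eq:lag}
\end{align}
Give $\Pc$ the metric $\tr\{(K^{-1}dK)^2\}$, which makes it a complete symmetric space \cite{helgason}.
The Riemannian gradient of $\psi$ has squared length $\tr Y^2$, and its Laplacian is $\frac12L\psi+\frac{m+1}2\tr Y$.
Both are constant.
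We may assume that the point is $K=I_m$ and that $Y=\operatorname{diag}(s_1,\dots,s_m)$ there.
On symmetric matrices $X$, let
\[
 HX=\nabla^2\psi\,X+\tfrac12(XY+YX),\qquad(MX)_{ij}=\tfrac12|s_i-s_j|X_{ij}.
\]
Then $H$ is the Riemannian Hessian of $\psi$, and the curvature operator in the direction $Y$ is $-\frac14\ad_Y^2=-M^2$.

Since the gradient has constant length, its flow exists for all times $\tau$ and moves along geodesics.
The differential of the flow is invertible and solves the Jacobi equation.
In a parallel frame it equals $\cosh(\tau M)+M^{-1}\sinh(\tau M)H$, where functions of $M$ are extended to $\ker M$ by continuity.
Hence the symmetric operator $M\coth(\tau M)+H$ is nonsingular for $\tau\ne0$.
It is definite with the sign of $\tau$ for small $|\tau|$, and so for all $\tau\ne0$.
Letting $\tau\to\pm\infty$ gives $-M\le H\le M$.
Bochner's formula gives $\tr H^2=\tr M^2$, that is, $\tr\{(M-H)(M+H)\}=0$.
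Both factors are positive semidefinite, so their products in either order vanish. Thus $H^2=M^2$.

Put $N=\frac12\ad_Y$, so that $N^2=M^2$ on symmetric matrices. We have
\[
 dY[X]=XY+\nabla^2\psi\,X=HX-NX,
\]
where $HX$ is symmetric and $NX$ is skew.
The operator $H$ has the same range and kernel as $M$.
Hence $\Lc\subset\rf$ and $\dim\Lc=\operatorname{rank}M=\frac12\dim\rf$.
Also $\tr\{(HX-NX)^2\}=\tr\{X(H^2-M^2)X\}=0$, so the form vanishes on $\Lc$, and $\Lc^\perp=\Lc\oplus\zf$ by counting dimensions.
Finally $N(HX-NX)=-(H-N)HX\in\Lc$.
This proves \eqref{eq:lag}.

\emph{Step 2: $\Lc$ generates a Lie algebra of nilpotent matrices.}
By \eqref{eq:lag}, $\Lc=\bigoplus_{\delta\ne0}\Lc_\delta$, where $\ad_Y$ acts on $\Lc_\delta$ as the real scalar $\delta$.
Let $\lf\subset\zf$ be the span of all $[\Lc_\delta,\Lc_{-\delta}]$, and put $\nf=\Lc\oplus\lf$.
Subscripts on $Y$ will denote partial derivatives in linear coordinates on $\Pc$, so that the $Y_i$ span $\Lc$.

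Differentiating $\tr(Y_jY_k)=0$ shows that $\tr(Y_{ij}Y_k)$ is skew in $j,k$.
It is also symmetric in $i,j$, and therefore
\begin{align}
 \tr(Y_{ij}Y_k)=0 .
 \label{eq:chr}
\end{align}
So $Y_{ij}\in\Lc\oplus\zf$.
Write $Y_i=[Y,\omega_i]$ with $\omega_i\in\rf$.
The matrix $\omega_i$ is smooth in $K$, since the inverse of $\ad_Y$ on $\rf$ is a fixed polynomial in $\ad_Y$.
Thus the $\zf$-component of $Y_{ij}$ is that of $[Y_j,\omega_i]$.
It equals $\sigma(Y_i,Y_j)$, where $\sigma:\Lc\times\Lc\to\lf$ is the bilinear map given for $Z\in\Lc_\delta$ and $W\in\Lc_\epsilon$ by
\[
 \sigma(Z,W)=\delta^{-1}[W,Z]\ \text{ if }\delta+\epsilon=0,\qquad\sigma(Z,W)=0\ \text{ otherwise}.
\]
In particular $Y_{ij}\in\nf$.

Next, \eqref{eq:lag} gives $\tr([Y,Y_j]Y_k)=0$.
When we differentiate this, the terms containing second derivatives vanish by \eqref{eq:lag} and \eqref{eq:chr}.
What remains is $\tr([Y_i,Y_j]Y_k)=0$.
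Hence $[\Lc_\delta,\Lc_\epsilon]\subset\rf\cap\Lc^\perp=\Lc$ when $\delta+\epsilon\ne0$, and so $[\Lc,\Lc]\subset\nf$.

Differentiating \eqref{eq:chr} shows that
\[
 \tr\{\sigma(Y_i,Y_j)\sigma(Y_k,Y_l)\}=\tr(Y_{ij}Y_{kl})=-\tr(Y_{ijl}Y_k)
\]
is symmetric in $j,l$.
Take $Z\in\Lc_\delta$, $W\in\Lc_{-\delta}$, $Z'\in\Lc_\epsilon$ and $W'\in\Lc_{-\epsilon}$ with $\delta,\epsilon>0$. Then
\[
 \tr\{\sigma(Z,W)\sigma(W',Z')\}=\tr\{\sigma(Z,Z')\sigma(W',W)\}=0 .
\]
So the trace form vanishes on $\lf$, and hence on $\nf$.

For $E\in\lf$ and $Z,W\in\Lc$ we now have $\tr([E,Z]W)=\tr(E[Z,W])=0$.
Thus $[E,Z]\in\rf\cap\Lc^\perp=\Lc$.
As $E$ commutes with $Y$, the map $\ad_E$ preserves each $\Lc_\delta$, and so it preserves $\lf$.
Therefore $\nf$ is a Lie algebra, and it is solvable by Cartan's criterion \cite{humphreys}.
The algebra $\RR Y+\nf$ is then solvable, and its derived algebra is $\nf$ because $[Y,\Lc]=\Lc$.
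By Lie's theorem, $\nf$ consists of nilpotent matrices.

\emph{Step 3: integration.}
The space $\nf=\nf(K)$ is spanned by the matrix functions $Y_i$ and $[Y_i,Y_j]$, whose derivatives again lie in $\nf(K)$.
Near a point $K_0$ where its dimension is maximal, $\nf(K)$ is therefore a smooth family of subspaces with zero derivative, and is constant.
So $Y(K)-Y(K_0)\in\nf(K_0)$ near $K_0$, and on all of $\Pc$ by analyticity.

By Engel's theorem the subspaces $\nf(K_0)^j\RR^m$ decrease to zero.
They are invariant under $Y(K_0)$.
In an eigenbasis of $Y(K_0)$ adapted to them, $\nf(K_0)$ is strictly upper triangular.
So, after replacing $\psi(K)$ by a suitable $\psi(G^\top KG)$, every $Y(K)$ is upper triangular with the same diagonal $(s_1,\dots,s_m)$.
With $K=UU^\top$ as in the proof of Theorem~\ref{thm:closed},
\[
 d\psi=\tr(\nabla\psi\,dK)=2\tr(dU\,U^{-1}Y)=2\sum_ks_k\,\frac{du_{kk}}{u_{kk}} .
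\]
Since $d_k(\Sigma)=u_{kk}^{-2}$, undoing the replacement gives the claim with $\nu_k=2s_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w$ be horizon-free. By Lemmas~\ref{lem:mu}--\ref{lem:flag},
\[
 w=c\prod_kd_k(G\Sigma G^\top)^{-\nu_k/2}\exp\{-\kappa q-b^\top h-\tr(SK)\}.
\]
The change of coordinates $x\mapsto Gx$ preserves $J$ and the form of the exponent, so we may take $G=I_m$.
By Lemma~\ref{lem:mean}, $\int w\,dJ<\infty$.
The integral over $\mu$ forces $\kappa>0$.
Then $w$ is a multiple of \eqref{eq:w} with $\mu_0=-b/\kappa$ and $\Psi=2S-bb^\top/\kappa$.
Formula \eqref{eq:int} holds for any symmetric $\Psi$ and real $\nu_k$, so each of its factors is finite.
The factor $k=m$ forces $\Psi_{[m-1]}>0$ and then $d_m(\Psi)>0$, so $\Psi\in\Pc$.
Integrability at $u_{kk}=0$ forces $\alpha_k>0$.
Thus \eqref{eq:range} holds, and $w$ is a flag luckiness.
\end{proof}

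The theorem also singles out the simple luckiness of \cite[Theorem 1]{miyaguchi}.

\begin{corollary}[Isotropic luckiness]
A horizon-free luckiness satisfies $w(O\mu,O\Sigma O^\top)=w(\mu,\Sigma)$ for all orthogonal $O$ if and only if it is a multiple of \eqref{eq:w} with $\mu_0=0$, $\Psi$ proportional to $I_m$, and $\nu_1=\dots=\nu_m$.
\end{corollary}

\begin{proof}
Such a luckiness is clearly invariant.
Conversely, let $w$ be an invariant flag luckiness, and write $G=RO$ with $R$ lower triangular and $O$ orthogonal.
Since $d_k(R\Sigma R^\top)=R_{kk}^2d_k(\Sigma)$, the factor $R$ can be absorbed into $c$, $\Psi$ and $\mu_0$.
The factor $O$ can be dropped by invariance.
The exponent in \eqref{eq:w} equals $\lim_{\lambda\to0}\lambda\log w(\mu,\lambda\Sigma)$, so it is invariant.
This gives $\mu_0=0$ and $\Psi\propto I_m$.
Permuting the entries of a diagonal $\Sigma$ then shows that the $\nu_k$ are equal.
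\end{proof}

\section{Discussion}

The hyperparameter $\nu_k$ acts as a prior sample size for the $k$th conditional variance, whose penalized estimate is $d_k(\Psi_n)/(n+\nu_k)$.
A common shape must exceed $m-1$, whereas \eqref{eq:range} asks only that $\nu_k>m-k$.
Later coordinates can therefore be given a much weaker luckiness than in \cite{miyaguchi}.
For every choice, Stirling's formula gives $\log C_n=\frac{m(m+3)}4\log n+O(1)$.

Theorem~\ref{thm:main} shows that there is no further freedom if the horizon is unknown.
For example, a luckiness that factorizes into a function of $\mu$ and a function of $\Sigma$ is not a flag luckiness.
Neither is one that is nonsmooth because of an $\ell_1$ penalty on the off-diagonal entries of $K$.
Under such a luckiness, any one code is exactly minimax at no more than finitely many horizons, although the capacity may still be computable.

The theorem assumes that $w$ is positive, as in the definition used in \cite{miyaguchi}, so it does not cover submodels.
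We also do not know whether agreement at some finite number of horizons already forces a flag luckiness.

\end{document}
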